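# Mod-2 Cuts Simulate Integer Rounding with Polynomial Overhead Exactly for Dyadically Generating Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Gentile, Ventura and Weismantel proved that finitely many rounds of mod-2 cuts produce the integer hull of an integer system $Ax\le b$ that contains lower and upper bounds on all variables. We find the weakest hypothesis on $A$ that can replace the bounds, and we bound the number of rounds. Mod-2 cuts produce the integer hull for every integer $b$ if and only if the rows of $A$ form a dyadic generating set for their cone. For these matrices, $k$ rounds of Chvátal–Gomory cuts are implied by $k\,p(L)$ rounds of mod-2 cuts, where $p$ is a fixed polynomial and $L$ is the encoding length of the system. If the system contains bounds $0\le x_i\le U$ on its $n$ variables and the entries of $A$ are at most $\Delta$ in absolute value, the factor is $O(n^3\log(2n\Delta U))$. For an arbitrary integer system we characterize the inequalities that are eventually obtained. In particular, with nonnegativity constraints but no upper bounds, the relaxations converge to the integer hull but need not reach it.

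**Key words:** Integer Programming, Mod-2 cuts, Chvátal rank, Dyadic generating sets.

## 1. Introduction

Let $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $P=\{x\in\mathbb R^n:Ax\le b\}$, and let $P_I$ be the convex hull of $X=P\cap\mathbb Z^n$. Integer rounding approaches $P_I$ from the outside. If $a\in\mathbb Z^n$, $\beta\in\mathbb Z$ and $a^Tx<\beta+1$ on a rational polyhedron $Q$, then $a^Tx\le\beta$ is a *Chvátal–Gomory cut* for $Q$. These cuts define the closure $Q'$, and finitely many of them suffice. Put $P^0=P$ and $P^{k+1}=(P^k)'$. By theorems of Chvátal [7] and Schrijver (see [14, Chapter 23]), $P^k=P_I$ for some $k$. The least such $k$ is the *Chvátal rank* of $P$.

Caprara and Fischetti [6] singled out the *mod-2 cuts*
$$\tfrac12u^TAx\le\lfloor\tfrac12u^Tb\rfloor,\qquad u\in\{0,1\}^m,\quad u^TA\equiv0\pmod 2 .$$
Deciding whether one round of them gives $P_I$ is NP-hard [4]. Gentile, Ventura and Weismantel [11] showed that finitely many rounds give $P_I$ when the system contains bounds $0\le x\le v$. They state no bound on the number of rounds, and they suggest that the upper bounds on the variables might be unnecessary.

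In proof complexity, Buss and Clote [5] showed that division by 2 suffices for cutting plane refutations of propositional formulas, with a polynomial increase in proof size. Bounds on the number of rounds are known for stronger cuts. The Chvátal rank in the 0/1 cube is $O(n^2\log n)$ [10], and in fact $O(n^2)$ [9]. The split rank of a rational polyhedron is polynomial in its encoding length [3]. These results do not bound the number of rounds of mod-2 cuts.

This paper addresses both the hypothesis and the number of rounds. Bounds on the variables, if there are any, are treated as rows of $Ax\le b$.

**Definition 1.1.** *Let $S=S^{(0)}=(A,b)$. The system $S^{(t+1)}$ consists of $S^{(t)}$ and all mod-2 cuts of $S^{(t)}$. The polyhedron defined by $S^{(t)}$ is denoted by $P_t(S)$, or by $P_t$. The mod-2 rank of $S$ is the least $t$ with $P_t=P_I$, and is infinite if there is none.*

**Definition 1.2.** *Let $C$ be the cone generated by the rows of $A$. The matrix $A$ is dyadically generating if, for every nonempty face $F$ of $C$, the rows lying in $F$ generate a lattice whose index in $\mathbb Z^n\cap\operatorname{span}F$ is a power of two (possibly 1).*

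This is the face-by-face form of a notion of Abdi, Cornuéjols, Guenin and Tunçel [1]: every integer vector in $C$ is a nonnegative combination of the rows, with coefficients whose denominators are powers of two. Only Definition 1.2 is used below.

Let $L$ be the binary encoding length of $(A,b)$, and let $\Delta=\max\{1,\max_{i,j}|a_{ij}|\}$. We call $S$ *boxed* if it contains rows $0\le x\le v$, and we then put
$$U=\max\{1,v_1,\dots,v_n\},\qquad \ell=\log_2(2n\Delta U).$$
Boxed systems are the subject of [11]. Their matrices are dyadically generating, since $C=\mathbb R^n$ and the rows generate $\mathbb Z^n$. Our main result is the following.

**Theorem.** *The mod-2 rank of $(A,b)$ is finite for every $b\in\mathbb Z^m$ if and only if $A$ is dyadically generating. In that case $P_{kN}\subseteq P^k$ for all $k\in\mathbb Z_+$, where $N$ is bounded by a fixed polynomial in $L$. For boxed systems one can take $N=O(n^3\ell)$.*

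Since $P^t\subseteq P_t$, the mod-2 rank of these systems lies between the Chvátal rank and $N$ times the Chvátal rank. We also show that every boxed system has mod-2 rank $O(n^2U\ell+n^4\ell^3)$ (Corollary 3.2), and we determine what mod-2 cuts achieve on an arbitrary single system (Theorem 3.3). Example 2.1 shows that the upper bounds in [11] cannot simply be dropped.

The main step, Lemma 2.4, builds on the argument of Bhardwaj and Narayanan [3] for split cuts. From them we take the idea of tilting a barrier function by the violation of the target inequality, and of applying Banaszczyk's transference theorem in the local norm of the barrier. We follow only the supporting hyperplanes with integer slope. Each step then becomes a mod-2 cut formed from two inequalities, and the number of steps does not depend on the size of the coefficients of the cut being simulated.

Section 2 establishes the properties of mod-2 closures that we need. Section 3 proves the main theorem and its two complements.

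## 2. Properties of iterated mod-2 closures

A *form* is an affine function on $\mathbb R^n$ with integer coefficients and integer constant term. We identify a row $a^Tx\le\beta$ with the form $\beta-a^Tx$ and call $a$ its *normal*. Let $M_t$ be the set of nonnegative integer combinations of the rows of $S^{(t)}$ and the constant 1. Members of $M_t$ are nonnegative on $P_t$, and every row of $S^{(t+1)}$ is at least $-\frac12$ on $P_t$. We use the standard polynomial size estimates for linear systems and Hermite normal forms [14, Chapters 3, 5 and 10].

**Lemma 2.1.** *If $f$ is a form and $2^jf+r\in M_t$ for an integer $r<2^j$, then $f\in M_{t+j}$.*

*Proof:* After adding a constant we may assume $r=2^j-1$. Since $2^jf+2^j-1=2(2^{j-1}f+2^{j-1}-1)+1$, it suffices to treat $j=1$. Reducing the multipliers modulo 2, write $2f+1=2g+s+r'$, where $g\in M_t$, $s$ is a sum of distinct rows of $S^{(t)}$, and $r'\in\{0,1\}$. The normal of $s$ is even, and the mod-2 cut obtained from $s$ is exactly $f-g$. □

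There are two obstructions to deriving an inequality. Only some of the rows can contribute to it, and mod-2 cuts do not detect odd denominators. For $c\in C$, let $S_c$ be the subsystem of rows whose normals lie in the smallest face of $C$ containing $c$. Put
$$Y(S)=\{x\in P:\ Ax\in\mathbb Z^m\text{ and }qx\in\mathbb Z^n\text{ for some odd integer }q\}.$$

**Lemma 2.2.** *Let $t\in\mathbb Z_+$.*

*(a) For $c\in C$, an inequality $c^Tx\le\gamma$ is valid for $P_t(S)$ if and only if it is valid for $P_t(S_c)$.*

*(b) $Y(S)\subseteq P_t(S)$.*

*Proof:* (a) Let $F$ be the face that defines $S_c$. All normals of $S^{(t)}$ lie in $C$, and a positive combination of vectors of $C$ lies in $F$ only if each of them does. By induction, the rows of $S^{(t)}$ with normal in $F$ are exactly the rows of $S_c^{(t)}$. By Farkas' lemma, validity for $P_t(S)$ is certified by a nonnegative combination of rows with normal $c$ or, if $P_t(S)$ is empty, with normal $0$. Both vectors lie in $F$, so only rows of $S_c^{(t)}$ occur. The converse is clear.

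(b) Let $x\in Y(S)$. We show by induction that every row has a nonnegative integer value at $x$. If $\beta-2a^Tx$ is a sum of such rows with $a\in\mathbb Z^n$, then $2a^Tx$ is an integer. As $a^Tx$ has an odd denominator, it is an integer too. Hence $\lfloor\beta/2\rfloor-a^Tx\in\mathbb Z_+$. □

**Example 2.1.** Consider the system
$$3x_1-3x_2\le1,\qquad x_1\ge0,\qquad x_2\ge0 .$$
The inequality $x_1-x_2\le0$ defines a facet of $P_I$. For $c=(1,-1)$ the subsystem $S_c$ consists of the first row, and $(\frac13,0)\in Y(S_c)$. By Lemma 2.2, no $P_t$ satisfies $x_1-x_2\le0$.

The closing remarks of the report version of [11] also propose multipliers in $\{0,\frac12,1\}$ for systems without upper bounds. By Lemma 2.1 this changes no $P_t$, so the example applies to that variant as well. □

For dyadically generating matrices, valid forms belong to the sets $M_t$ up to a small additive error, however large their coefficients are.

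**Lemma 2.3.** *Let $A$ be dyadically generating. There is $t_0\in\mathbb Z_+$, polynomially bounded in $L$, such that the following holds for every form $f$ and every $t\ge t_0$ with $P_t\ne\emptyset$.*

*(a) If $f\ge0$ on $P_t$, then $f+n\in M_{t+t_0}$.*

*(b) If $f\ge-\frac12$ on $P_t$, then $f\in M_{t+2t_0}$.*

*For boxed systems one can take $t_0=O(\ell)$.*

*Proof:* We may assume $P\neq\emptyset$. If $f\ge0$ on a nonempty $P_t$, linear programming duality gives $f=\lambda_0+\sum_i\lambda_ig_i$, with nonnegative multipliers and at most $n$ rows $g_i$ of $S^{(t)}$. We call
$$g=f-\sum_i\lfloor\lambda_i\rfloor g_i=\lambda_0+\sum_i(\lambda_i-\lfloor\lambda_i\rfloor)g_i$$
the *remainder* of $f$. It is a form, and $f-g\in M_t$.

We first find integers $j\ge0$ and $e\ge1$ such that $f+e\in M_j$ whenever $f\ge0$ on $P$. It is enough to have $g+e\in M_j$ for the remainder $g$ with respect to $S$.

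Suppose that $S$ is boxed. Each row is nonnegative somewhere in the box, so $g\ge-n^2\Delta U$ on the box. A form that is nonnegative on the box is a nonnegative integer combination of $1$, the $x_i$ and the $v_i-x_i$. So $j=0$ and $e=n^2\Delta U$ work.

In general, write $g=\gamma-c^Tx$. Then $c\in C$, $\|c\|_\infty\le n\Delta$ and $\gamma\ge-n\|b\|_\infty$. Let $S_c=(B,d)$. Since $c$ is in the relative interior of the cone generated by the rows of $B$, the equation $B^Ty=c$ has a solution $\bar y>0$ of polynomial size. It also has a solution $y^0$ with $2^qy^0$ integral, where $2^q$ is the index in Definition 1.2. This index divides a nonzero subdeterminant of $B$, so $q$ is polynomially bounded.

Expand $\bar y-y^0$ in an integral basis of $\ker B^T$ of polynomial size, and round the coefficients to multiples of $2^{-j}$. For a polynomially bounded $j\ge q$, this gives a solution $y\ge0$ with $2^jy$ integral and $\|y-\bar y\|_\infty\le1$. Then $2^j(d^Ty-c^Tx)\in M_0$, so $\lfloor d^Ty\rfloor-c^Tx\in M_j$ by Lemma 2.1. Thus $j$ and $\log e$ can be chosen polynomially bounded and independent of $f$.

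Next we prove by induction on $t\ge0$ that
$$f\ge0\text{ on }P_t\ne\emptyset\quad\Longrightarrow\quad f+n+\lfloor e/2^t\rfloor\in M_{t+j}.\tag{1}$$
The case $t=0$ has just been shown. Let $f\ge0$ on $P_{t+1}\neq\emptyset$, and let $g$ be its remainder with respect to $S^{(t+1)}$. Each $g_i$ is at least $-\frac12$ on $P_t$, so $2g+n\ge0$ on $P_t$. By induction, $2g+2n+\lfloor e/2^t\rfloor\in M_{t+j}$. Lemma 2.1 gives $g+n+\lfloor e/2^{t+1}\rfloor\in M_{t+j+1}$. Adding $f-g$ proves (1).

Let $\kappa=\lceil\log_2(n+1)\rceil+1$ and $t_0=\max\{j,\kappa,\lfloor\log_2e\rfloor+1\}$. Part (a) follows from (1). For (b), apply (a) to $2^\kappa f+2^{\kappa-1}$ and use Lemma 2.1, noting that $2^{\kappa-1}+n<2^\kappa$. □

**Example 2.2.** Some dependence on the coefficients is unavoidable. For $\Delta\ge2$, the system $\Delta x\ge1$, $0\le x\le1$ has Chvátal rank one, and $P_I=\{1\}$. Let $\theta\in P_t$ with $\theta\le\frac12$, and let $g=\lfloor\beta/2\rfloor+\alpha x$ be the cut obtained from a sum of rows $\beta+2\alpha x$. If $\beta\ge0$, then $g$ is nonnegative at $0$ and at $1$. If $\beta\le-1$, then $g(2\theta)\ge\beta+2\alpha\theta\ge0$. Hence $2\theta\in P_{t+1}$, and the mod-2 rank is at least $\log_2\Delta$. □

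The next lemma uses two known results.

*Barriers.* Every nonempty open convex set $K\subseteq\mathbb R^n$ that contains no line has a self-concordant barrier $\varphi$ with positive definite Hessian and parameter $\nu$, where $1\le\nu=O(n)$ [13, Theorem 2.5.1]. We need the following properties [12, Sections 4.1 and 4.2].

- **(B1)** $\nabla\varphi(x)^T(y-x)\le\nu$ for all $x,y\in K$.
- **(B2)** Let $s$ be affine and $\mu\ge1$. Then $\Phi=\varphi-\mu\ln s$ is self-concordant on $K\cap\{s>0\}$. For $x$ in this domain put $\|d\|_x=(d^T\nabla^2\Phi(x)d)^{1/2}$. The domain contains every $y$ with $\|y-x\|_x<1$, and for all $y$ in the domain
$$\Phi(y)\ge\Phi(x)+\nabla\Phi(x)^T(y-x)+\omega(\|y-x\|_x),\qquad\omega(r)=r-\ln(1+r).$$

*Transference.* Let $\|\cdot\|$ be a Euclidean norm on $\mathbb R^n$ with dual norm $\|\cdot\|^*$, and let $x$ have distance at least $\varepsilon>0$ from $\mathbb Z^n$. Then some nonzero $\pi\in\mathbb Z^n$ satisfies
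$$\theta:=\operatorname{dist}(\pi^Tx,\mathbb Z)\ge\frac{\varepsilon\|\pi\|^*}{6n}.$$
This is due to Banaszczyk [2, Theorem 2.3], in the form given in [3, Lemma 2]. Multiplying $\pi$ by $\lfloor1/(2\theta)\rfloor$, we obtain $\pi\in\mathbb Z^n$ with
$$\operatorname{dist}(\pi^Tx,\mathbb Z)\ge\tfrac14,\qquad\|\pi\|^*\le3n/\varepsilon.\tag{2}$$

**Lemma 2.4.** *Let $A$ be dyadically generating and of rank $n$, let $t\ge t_0$, and let $H,D$ be positive integers. Let $h=c^Tx-\gamma$ be a form with $h\le0$ on $X$ and $h\le H$ on $P_t$. Suppose that $P_t\cap\{h\ge0\}$ has diameter at most $D$ in the maximum norm. Then $h\le H/2$ on $P_{t+t_0+J}$ for some $J=O(H+n^3\log(2n\Delta D))$.*

*Proof:* Put $u=h/H$, so that $u\le1$ on $P_t$. We may assume that some $x_0\in P_t$ has $u(x_0)>\frac12$.

*The potential.* The open set $K=\{x:Ax<b+\mathbf 1\}$ contains no line, and $K\cap\mathbb Z^n=X$. Let $\varphi$ be a barrier for $K$ as above, with $\varphi(x_0)=0$.

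Let $x,x'\in P$ be distinct, and put $\eta=2n\Delta\|x-x'\|_\infty$. The point $y=x+(x-x')/\eta$ lies in $K$. By (B1), the derivative of $\alpha\mapsto\varphi(x'+\alpha(y-x'))$ is at most $\nu/(1-\alpha)$. Integrating from $0$ to $\eta/(1+\eta)$, and then exchanging $x$ and $x'$, we get
$$|\varphi(x)-\varphi(x')|\le\nu\ln(1+2n\Delta\|x-x'\|_\infty).$$

Every $x\in P_t$ satisfies $\|x-x_0\|_\infty\le2D(2-u(x))$. This is clear if $u(x)\ge0$. Otherwise the segment from $x_0$ to $x$ meets $\{u=0\}$ within distance $D$ of $x_0$, which gives $\|x-x_0\|_\infty\le D(1-2u(x))$. With $R=\lceil\nu\ln(5n\Delta D)\rceil\ge\nu$, it follows that $|\varphi|\le R+\nu\ln(2-u)$ on $P_t$. So the function $\Phi=\varphi-2\nu\ln(2-u)$ satisfies
$$-R-3\nu\ln(2-u)\ \le\ \Phi\ \le\ R-\nu\ln(2-u)\ \le\ R\qquad\text{on }P_t.\tag{3}$$

Let $w=8(24n)^2$ and $T=wR+n+1$. For $j\in\mathbb Z_+$ and $a\in\mathbb Z^n$ define
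$$G_j=w\Phi+\tfrac j8\max\{0,u-\tfrac14\},\qquad\beta_j(a)=T+\sup_{x\in P_t}\bigl(a^Tx-G_j(x)\bigr).$$

Let $\mathcal A$ be the set of $a\in\mathbb Z^n$ with $a^T\rho<0$ for every nonzero recession direction $\rho$ of $P_t$. If $P_t$ is bounded, then $\mathcal A=\mathbb Z^n$. We have $c\in\mathcal A$, because $P_t\cap\{h\ge0\}$ is nonempty and bounded. By (3), $G_j$ therefore tends to $-\infty$ along every ray in $P_t$, so $\beta_j(a)<\infty$ implies $a\in\mathcal A$. Conversely, for $a\in\mathcal A$ the supremum is attained, since on $P_t$ the function $a^Tx$ decreases linearly in $\|x\|_\infty$ while $-G_j$ grows at most logarithmically.

*The derivation.* We claim that
$$\lfloor\beta_j(a)\rfloor-a^Tx\in M_{t+t_0+j}\qquad\text{for all }a\in\mathcal A,\ j\in\mathbb Z_+.\tag{4}$$
By (3), $\beta_0(a)\ge a^Tx+n+1$ on $P_t$. So the case $j=0$ follows from Lemma 2.3(a).

Assume (4) for $j$. Fix $a\in\mathcal A$ and let $\delta=\lfloor\beta_j(a)\rfloor$. We have $\beta_j(a)-\frac18\le\beta_{j+1}(a)\le\beta_j(a)$, so there is nothing to prove unless $\beta_{j+1}(a)<\delta$. In that case
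$$\lfloor\beta_{j+1}(a)\rfloor=\delta-1,\qquad\beta_j(a)<\delta+\tfrac18 .$$
Let $z\in P_t$ attain the supremum in $\beta_j(a)$. Then $u(z)>\frac14$, since otherwise $\beta_{j+1}(a)=\beta_j(a)$.

Consider the norm $\|\cdot\|_z$ of (B2). If $\|y-z\|_z<\frac18$, then $y\in K$ and
$$|u(y)-u(z)|\le(2-u(z))\,\|y-z\|_z<\tfrac14 .$$
Thus $h(y)>0$, and $y$ is not integral. By (2), there is $\pi\in\mathbb Z^n$ with $\operatorname{dist}(\pi^Tz,\mathbb Z)\ge\frac14$ and $\|\pi\|_z^*\le24n$.

The function $G_j$ is differentiable at $z$, and optimality gives $(a-\nabla G_j(z))^T(y-z)\le0$ for $y\in P_t$. By (B2) and the convexity of the second term of $G_j$,
$$a^Ty-G_j(y)\le a^Tz-G_j(z)-w\,\omega(\|y-z\|_z)\qquad(y\in P_t).$$
For $0\le\sigma\le\frac12$ we have $\sup_{r\ge0}(\sigma r-\omega(r))=-\sigma-\ln(1-\sigma)\le\sigma^2$. Taking $\sigma=24n/w$, we obtain
$$\beta_j(a\pm\pi)\le\beta_j(a)\pm\pi^Tz+\frac{(24n)^2}{w}<\delta\pm\pi^Tz+\tfrac14 .$$

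In particular $a\pm\pi\in\mathcal A$. The fractional parts of $\pm\pi^Tz$ lie in $[\frac14,\frac34]$, so
$$\lfloor\beta_j(a+\pi)\rfloor+\lfloor\beta_j(a-\pi)\rfloor\le2\delta+\lfloor\pi^Tz\rfloor+\lfloor-\pi^Tz\rfloor=2\delta-1 .$$
Adding the forms (4) for $a+\pi$ and $a-\pi$, and a nonnegative constant, shows that $2(\delta-1-a^Tx)+1\in M_{t+t_0+j}$. Lemma 2.1 now gives (4) for $j+1$.

*The conclusion.* Let $\lambda=\lceil20T/H\rceil$ and $J=8\lambda H\le160T+8H$. Write $\bar u=\min\{u,\frac14\}$. We have $\ln(2-u)\le1-\bar u$ and $\lambda H\ge3\nu w$. So (3) gives, on $P_t$,
$$\lambda h-G_J=\lambda H\bar u-w\Phi\le(\lambda H-3\nu w)\bar u+wR+3\nu w\le\tfrac14\lambda H+4T .$$
Hence $\beta_J(\lambda c)-\lambda\gamma\le\frac14\lambda H+5T\le\frac12\lambda H$. By (4) with $a=\lambda c$, we have $h\le H/2$ on $P_{t+t_0+J}$. Finally, $T=O(n^3\log(2n\Delta D))$. □

## 3. Proof of the main theorem

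**Theorem 3.1.** *There is a polynomial $p$ such that the following are equivalent for every $A\in\mathbb Z^{m\times n}$.*

*(i) For every $b\in\mathbb Z^m$ there is $t\in\mathbb Z_+$ with $P_t=P_I$.*

*(ii) $A$ is dyadically generating.*

*(iii) $P_{k\,p(L)}\subseteq P^k$ for every $b\in\mathbb Z^m$ and every $k\in\mathbb Z_+$.*

*For boxed systems, the inclusion in (iii) holds with a factor $O(n^3\ell)$ in place of $p(L)$.*

*Proof:* Statement (iii) implies (i), because the Chvátal rank is finite.

*(i) implies (ii).* Suppose that a face $F$ violates Definition 1.2, and let $B$ consist of the rows of $A$ in $F$. A unimodular change of variables commutes with taking mod-2 cuts. By the Smith normal form, we may therefore assume that the row lattice of $B$ has a basis $d_1e_1,\dots,d_re_r$, where the $e_i$ are unit vectors. Its index is $d_1\cdots d_r$, so some $d_i$ has an odd prime divisor $q$.

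Put $z=e_i/q$. Then $Bz$ is integral, but no integer point $x$ satisfies $Bx=Bz$. Choose $b\in\mathbb Z^m$ to agree with $Bz$ on the rows of $B$, and let $c$ be the sum of these rows. The inequality $c^Tx\le c^Tz-1$ is valid for $P_I$. On the other hand, $S_c=(B,Bz)$ and $z\in Y(S_c)$. By Lemma 2.2 the inequality is valid for no $P_t$.

*(ii) implies (iii), boxed case.* Let $t\ge t_0$, and let $h\le0$ be a Chvátal–Gomory cut for $P_t$. Thus $h$ is a form with $h<1$ on $P_t$ and $h\le0$ on $X$. Apply Lemma 2.4 with $H=1$ and $D=U$. Unless the resulting relaxation is empty, apply Lemma 2.3(b) to $-h$. This gives $N=O(n^3\ell)$, independent of $h$ and $t$, such that $N\ge t_0$ and
$$P_{t+N}\subseteq(P_t)'.\tag{5}$$
By induction $P_{(k+1)N}\subseteq P^k$, and hence $P_{2kN}\subseteq P^k$ for all $k$.

*(ii) implies (iii), general case.* Let $P_t\ne\emptyset$, and let $h=c^Tx-\gamma$ be a form with $h<1$ on $P_t$. Then $c\in C$, and we may assume $c\ne0$. To bound the number of further rounds needed to obtain $h\le0$, we may replace $S$ by $S_c$, by Lemma 2.2(a). A unimodular transformation to Hermite normal form, followed by deletion of the zero columns, gives a matrix of full column rank. It is still dyadically generating, and the new system has size polynomial in $L$. We keep the same notation for it. Now $c$ is in the interior of $C$.

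The polyhedra $P_0,\dots,P_t$ have the recession cone $\{x:Ax\le0\}$. Choose nonzero integer generators $\rho_i$ of this cone and an integer $\Gamma\ge1$ that bounds their maximum norms and those of the vertices of $P$. We can take $\log\Gamma$ polynomial in $L$.

Let $s<t$ and let $x$ be a vertex of $P_{s+1}$. Write $x=y+\sum_i\mu_i\rho_i$, where $y$ is a convex combination of vertices of $P_s$, $\mu\ge0$, and at most $n$ of the $\mu_i$ are nonzero. Suppose that $\mu_i\ge2$ for some $i$. A row $g$ of $S^{(s+1)}$ is either constant in direction $\rho_i$ or increases by at least one per step $\rho_i$. In the second case
$$g(x-\rho_i)\ge g(x-2\rho_i)+1\ge\tfrac12,$$
because $x-2\rho_i\in P_s$. So $x\pm\rho_i\in P_{s+1}$, a contradiction. It follows that the vertices of $P_t$ have norm at most $(2nt+1)\Gamma$.

Since $c$ is integral and interior to $C$, we have $c^T\rho_i\le-1$ for all $i$. Write a point of $P_t\cap\{h\ge0\}$ as $y+\sum_i\mu_i\rho_i$, with $y$ in the convex hull of the vertices of $P_t$ and $\mu\geq0$. Then $h(y)<1$ forces $\sum_i\mu_i\le1$. So Lemma 2.4 applies with $H=1$ and $D=4(nt+1)\Gamma$, once $t$ is at least the number $t_0$ of the reduced system.

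Together with Lemma 2.3(b), this yields a polynomial $p_1$, independent of $h$, with the following property. For the original system, (5) holds whenever $t\ge p_1(L)$ and $N\ge p_1(L)\log_2(t+2)$.

By Cook, Gerards, Schrijver and Tardos [8], the Chvátal rank $k^*$ of $P$ is at most $2^{O(n^3)}\Theta^{n+1}$, where $\Theta\ge1$ bounds the absolute values of the subdeterminants of $A$. Thus $\log(k^*+1)$ is polynomial in $L$, and there is a polynomially bounded integer $N\ge p_1(L)\log_2(k^*N+2)$. Applying (5) with $t=N,2N,\dots,k^*N$ gives $P_{(k+1)N}\subseteq P^k$ for $k\le k^*$. As $P^k=P_I$ for $k\ge k^*$, we obtain $P_{2kN}\subseteq P^k$ for all $k$. □

For boxed systems, Lemma 2.4 can also be combined with the bit scaling used by Eisenbrand and Schulz [10] in the 0/1 cube.

**Corollary 3.2.** *Every boxed system has mod-2 rank $O(n^2U\ell+n^4\ell^3)$.*

*Proof:* If $X=\emptyset$, apply Lemma 2.4 to the constant form $h=1$, with $H=1$ and $D=U$.

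Otherwise put $h_c=c^Tx-\max_{z\in X}c^Tz$ for $c\in\mathbb Z^n$. The polytope $P_I$ is described by inequalities $h_c\le0$ with $\|c\|_\infty\le(nU)^n$. Indeed, each required normal can be chosen orthogonal to $n-1$ independent vectors that are differences of points of $X$ or unit vectors, and Cramer's rule applies.

Let $c'$ be $c/2$ with its entries rounded towards zero, and suppose that $h_{c'}\le0$ on $P_t$ for some $t\ge t_0$. If $z\in X$ maximizes $c'$, then for $x\in P_t$
$$h_c(x)\le c^T(x-z)\le(c-2c')^T(x-z)\le nU .$$
Apply Lemma 2.4 with $H=2^q,2^{q-1},\dots,1$, where $q=\lceil\log_2(nU)\rceil$, and then Lemma 2.3(b). This gives $h_c\le0$ after $O(nU+n^3\ell^2)$ further rounds. Starting from $c=0$, each required normal is reached in $O(n\ell)$ such steps. □

The dependence on $U$ is optimal up to logarithmic factors. The triangle with vertices $(0,0)$, $(0,1)$ and $(U,\frac12)$ has a boxed description with $\Delta=2U$, and its Chvátal rank is at least $U$ [14, Chapter 23].

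We finally drop all assumptions on $A$. The proof adapts Schrijver's argument for lifting cuts from a face [14, Section 23.1].

**Theorem 3.3.** *Let $S=(A,b)$ be any integer system.*

*(a) For $c\in C\cap\mathbb Z^n$ and $\gamma\in\mathbb R$, the inequality $c^Tx\le\gamma$ is valid for some $P_t$ if and only if it is valid for $Y(S_c)$.*

*(b) $\bigcap_tP_t=\operatorname{conv}Y(S)$. If $P$ is bounded, then $P_t=\operatorname{conv}Y(S)$ for some $t$.*

*Proof:* (a) Necessity follows from Lemma 2.2. For sufficiency we may assume $S=S_c$. If $A$ has rank zero, then $c=0$ and $P$ is empty or $\mathbb R^n$, and the claim is clear.

Otherwise, change variables unimodularly so that the row lattice has a basis $d_1e_1,\dots,d_re_r$, and delete the zero columns. Then divide column $i$ by the odd part $q_i$ of $d_i$, which amounts to using $q_ix_i$ as the new variable. The $i$-th entry of every derived normal is divisible by $q_i$, and division by $q_i$ preserves parity. So this substitution commutes with taking mod-2 cuts. It turns $Y(S)$ into the set of integer points of the new polyhedron. After rescaling $c$ and $\gamma$, we may thus assume that $Y(S)=X$, that the row lattice has index a power of two in $\mathbb Z^n$, and that $c$ is an integer vector in the interior of $C$.

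We first show:

$(*)$ *If $a\in\mathbb Z^n$ is interior to $C$, $\beta\in\mathbb Z$, and $a^Tx<\beta+1$ on $P_t$, then $a^Tx\le\beta$ on some $P_{t'}$.*

We may assume $P_t\ne\emptyset$. Write $S^{(t)}=(B,d)$. By duality, some $y\ge0$ satisfies $B^Ty=a$ and $d^Ty<\beta+1$. As $a$ is interior to $C$, we can take $y>0$. The equation $B^Ty=a$ has a solution whose denominators are powers of two, so such solutions are dense among all solutions. We can therefore also assume that $2^jy$ is integral for some $j$. Lemma 2.1 gives $\beta-a^Tx\in M_{t+j}$, which proves $(*)$.

Now let $\delta>\gamma$ be an integer with $c^Tx\le\delta$ on $P_t$. For $s\ge t$, the set $Q_s=P_s\cap\{c^Tx=\delta\}$ is a polytope without integer points. Let $a^Tx\le\beta$ be one of finitely many cuts defining $(Q_s)'$. For a large integer $\mu$, the vector $a+\mu c$ is interior to $C$, and
$$(a+\mu c)^Tx<\beta+\mu\delta+1$$
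holds at every vertex of $P_s$, hence on $P_s$. By $(*)$, some later $Q_{s'}$ satisfies $a^Tx\le\beta$. Thus $Q_{s'}\subseteq(Q_s)'$ for large $s'$.

Since $Q_t$ has finite Chvátal rank, some $Q_s$ is empty. Then $c^Tx<\delta$ on $P_s$, and $(*)$ yields $c^Tx\le\delta-1$. As $c^Tx$ is bounded above on $P$, finitely many repetitions prove (a).

(b) Apply the same substitutions to $S$ itself. They identify $\operatorname{conv}Y(S)$ with the product of an integer hull and a linear space. So it is a rational polyhedron, and if it is nonempty it has the same recession cone as $P$ [14, Section 16.2]. It is therefore described by finitely many inequalities with integer normals in $C$; when it is empty we use $0\le-1$.

A point outside $\operatorname{conv}Y(S)$ violates one of these inequalities. It still does so after we add a small positive rational multiple of the sum of all rows of $S$. The new normal $c$ is in the relative interior of $C$, so $S_c=S$, and by (a) the point is eventually cut off. With Lemma 2.2(b), this proves the first assertion.

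If $P$ is empty, the second assertion is trivial. If $P$ is nonempty and bounded, then $C=\mathbb R^n$, and (a) applies with $S_c=S$ to each of the finitely many defining inequalities. □

If $S$ contains the rows $x\ge0$, then $Y(S)=X$. So without upper bounds the mod-2 closures still converge to $P_I$. They reach it if $P$ is bounded, and by Example 2.1 they may fail to reach it otherwise. This answers the question at the end of [11].

Our bounds count rounds, and one round may add very many cuts. We do not know whether the factor $n^3$ in Theorem 3.1 can be reduced. Example 2.2 shows that $\log_2\Delta$ rounds may have to be spent once, but leaves open whether this cost must recur for each round of integer rounding.
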